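# DECIDING WHETHER TO POOL DATA: THE COST IN MESSAGES AND BITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A center that is offered another center's data would like to know whether pooling will help or hurt before it commits to joint training. We determine how much communication this decision takes when the two centers' covariates differ. Consider least squares in dimension $d$ with condition number $\kappa$ and decision margin $\varepsilon$. Let $L=\sqrt\kappa\,\ln(1/\varepsilon)$, the order of the number of messages used by accelerated joint training. With $r\le cL$ messages, the decision takes $d^{\,2-\Theta(r/L)}$ bits. With $CL$ or more messages, it takes $d^{\,1-\Theta(1/L)}$ bits. The lower bounds hold for all randomized protocols and carry over to logistic regression. Thus, for large $L$, a two-message assessment must send far more than a gradient, and more than joint training itself. An interactive assessment can send polynomially less than one gradient, certify benefit as well as harm, and hand over only a vanishing share of that benefit.

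## 1 INTRODUCTION

Data from a second hospital can make a model worse for the first (Compton et al., 2023; Shen et al., 2024). Anonymous (2026) therefore ask whether a recipient can predict the effect of pooling before joint training. In their protocol, the recipient sends its fitted model, the donor returns one gradient, and the recipient pools, declines, or abstains. Their finite-sample theorem certifies harm only. Their calibration result covers both signs, but it fixes the dimension and assumes that the centers share a covariate distribution.

This leaves open the premise of such an assessment: that deciding whether to pool is cheaper than pooling. When the centers share a covariate distribution, the returned gradient already determines the pooled fit to first order, so the assessment gives away what it was meant to evaluate. When the covariates differ, the effect depends on how two private curvature matrices interact, and it is unclear whether any short summary can capture it.

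**Results.** We determine the exponent of the communication cost as a function of the number of messages, up to absolute constants (Table 1). With few messages, the decision costs almost as much as sending a full Hessian. To get near the size of a gradient, the centers need as many messages as accelerated joint training uses, up to a constant factor. Once they allow that many, the decision is polynomially cheaper than training.

Table 1: Communication for fixed $\kappa$ and $\varepsilon$ as $d\to\infty$, with $L=\sqrt\kappa\ln(1/\varepsilon)$ large.

| Task | Messages | Bits | Source |
|---|---|---|---|
| Joint training | $O(L)$ | $O(d\log d)$ | Chebyshev iteration |
| Obtaining a constant share of the benefit | any number | $\Omega(d)$ | Proposition 1 |
| **Deciding whether to pool** | $r\le cL$ | $d^{\,2-\Theta(r/L)}$ | Theorem 1 |
| **Deciding whether to pool** | $r\ge CL$ | $d^{\,1-\Theta(1/L)}$ | Theorem 2 |

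**Method.** The upper bounds combine Stein's identity, Chebyshev approximation, and random sketches. The lower bounds are the main technical contribution. We construct designs whose expected pooling effect is exactly proportional to one entry of a product of orthogonal matrices held alternately by the two centers. We then bound the communication needed to find the sign of that entry.

## 2 Problem Setup

Center $\boldsymbol N$ (the recipient) observes $y_N=X_N\theta_N+\text{noise}$, and center $\boldsymbol M$ (the donor) observes $y_M=X_M\theta_M+\text{noise}$. The noise is independent standard Gaussian, and the parameters $\theta_N,\theta_M\in\mathbb R^d$ may differ. Each center knows only its own design and responses. Write $A=X_N^\top X_N$ and $B=X_M^\top X_M$. We assume that, after a common rescaling of the features, $I\preceq A,B\preceq\kappa I$. The number $\kappa$ absorbs the ratio of the sample sizes.

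The local fits are $\hat\theta_N\sim\mathcal N(\theta_N,A^{-1})$ and $\hat\theta_M\sim\mathcal N(\theta_M,B^{-1})$. The pooled fit is
$$\hat\theta_{N\cup M}=(A+B)^{-1}(A\hat\theta_N+B\hat\theta_M).$$
The recipient's excess risk is $R(\theta)=(\theta-\theta_N)^\top A(\theta-\theta_N)/d$, normalized so that its own fit has expected risk one. As in Anonymous (2026), the pooling effect is the realized difference
$$\Delta:=R(\hat\theta_{N\cup M})-R(\hat\theta_N).\tag{1}$$

An *$r$-message protocol* sends $r$ alternating binary messages of prescribed lengths, possibly zero. The last comes from the donor, and the recipient then decides. The centers may use shared and private randomness and unlimited computation.

A protocol *resolves margin $\varepsilon$* if, on every instance, the following hold together with probability at least $3/4$: it pools only if $\Delta<0$, declines only if $\Delta>0$, and abstains only if $|\Delta|\le\varepsilon$. Let $\mathrm{Comm}_r(d,\kappa,\varepsilon)$ be the least total number of bits of such a protocol. Our question is:

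> *How many messages and bits must the centers exchange to decide whether pooling helps, and when is this less than the cost of pooling?*

## 3 Sketched Assessment

**Step 1: An Observable Form of the Effect.** Put $\Gamma=A^{-1/2}BA^{-1/2}$ and $D=\hat\theta_M-\hat\theta_N$, and define
$$H=\frac1d\big\|(I+\Gamma)^{-1}A^{-1/2}BD\big\|^2,\qquad G=\frac1d\operatorname{tr}\big(B(A+B)^{-1}\big)=1-\frac1d\operatorname{tr}(I+\Gamma)^{-1}.\tag{2}$$
Here $H$ measures how far pooling moves the fit, and $G$ is the donor's share of the information. In high dimension, $\Delta\approx H-2G$ (Lemma 1), so no validation set is needed.

**Step 2: Sketching the Products.** Replace $(I+\Gamma)^{-1}$ by a polynomial in $\Gamma$ of degree $O(L)$, and replace the trace by a quadratic form in one random vector. Then $H$ and $G$ become combinations of forms $x^\top BA^{-1}B\cdots B\,x$, whose factors are held alternately by the two centers. Cut each product into segments $Q_1,\dots,Q_t$ and compute
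$$x^\top P_0\,Q_1\,P_1\cdots Q_t\,P_t\,x,\qquad P_i=S_i^\top S_i,\tag{3}$$
where the $S_i$ are shared, independent $s\times d$ matrices with random entries $\pm s^{-1/2}$. A sketch with $s\ll d$ rows preserves very little of any intermediate vector. The scalar (3) is nevertheless accurate once $s^{t+1}\gg d^t$.

**Step 3: The Decision.** From the resulting estimates, form $\hat\Delta=\hat H-2\hat G$. Pool if $\hat\Delta<-\varepsilon/2$, decline if $\hat\Delta>\varepsilon/2$, and abstain otherwise.

## 4 Theoretical Analysis

We first record what it costs to obtain the benefit of pooling. This is a standard rate–distortion bound.

**Proposition 1.** *Let $\theta_M=\theta_N\sim\mathcal N(0,\tau^2A^{-1})$, so that the recipient's Bayes risk on its own is $\sigma^2=\tau^2/(1+\tau^2)$. If the donor sends at most $b$ bits, every estimator formed by the recipient has expected risk at least $2^{-2b/d}\sigma^2$.*

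In this setting pooling has expected risk $1-G\le\kappa/(1+\kappa)$. For large $\tau$, a constant share of its benefit therefore requires $\Omega(d)$ bits.

**Few Messages.** The first theorem gives the cost of the decision when interaction is limited.

**Theorem 1** (few messages, informal)**.** *There is an absolute constant $c>0$ such that, for fixed $\kappa$, $\varepsilon$ and $1\le r\le cL$, and all large $d$,*
$$\mathrm{Comm}_r(d,\kappa,\varepsilon)=d^{\,2-\Theta(r/L)}.$$
*The constants in $\Theta$ are absolute. The formal statement and proof are in Appendix A.8.*

For large $L$, this rules out every exchange of a model and a gradient, whatever score is computed from them, even at $\sqrt d$ bits of precision per coordinate. In the hard instances, both centers know $\theta_N$ and $\theta_M$. The spectra of $A$, $B$ and $A^{-1}B$ are also the same for helpful and harmful donors.

**Many Messages.** With enough interaction, the decision falls below the threshold of Proposition 1.

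**Theorem 2** (many messages, informal)**.** *There is an absolute constant $C$ such that, for fixed $\kappa$ and $\varepsilon$ with $L\ge C$, all large $d$, and every $r\ge CL$,*
$$\mathrm{Comm}_r(d,\kappa,\varepsilon)=d^{\,1-\Theta(1/L)}.$$
*The formal statement and proof are in Appendix A.8.*

By Proposition 1, this assessment lowers the recipient's Bayes risk by at most a fraction $d^{-\Omega(1/L)}$, even if the recipient deviates from the protocol. A donor can thus show that its data help while keeping almost all of their value, which avoids the disclosure problem described by Arrow (1962). The polynomial saving disappears under poor conditioning: when $\kappa\ge\ln^2d$, every assessment needs $\Omega(d/\log d)$ bits.

**Logistic Regression.** Our model is the local limit of logistic regression with different covariate distributions at the two centers.

**Corollary 1** (informal)**.** *Both lower bounds hold for correctly specified logistic regression with bounded features and sufficiently large samples. The margin is $\varepsilon$ times the recipient's asymptotic excess log loss. The formal statement and proof are in Appendix A.9.*

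**How the Lower Bounds Work.** The proof has four parts.

1. We encode $k=\Theta(L)$ orthogonal matrices in the designs, so that $\mathbb E\Delta$ is proportional to one entry $\xi$ of their product (Appendix A.4).
2. We hide a random offset inside the product. A protocol that finds the sign of $\xi$ when $|\xi|\ge1/4$ then has correlation $\Omega(1/d)$ with $\xi$ on independent random inputs (Appendix A.5).
3. With $b\ll d$ bits, each matrix shrinks the attainable correlation by a factor of about $\sqrt{b/d}$. This gives Theorem 2 (Appendix A.6).
4. With $b\ll d^2$ bits and $r$ messages, each block of $2r+4$ matrices shrinks it by a power of $b/d^2$. This gives Theorem 1 (Appendix A.7).

## 5 Related Work

**Assessing Data Before Training.** The pooling effect and the three-way decision are due to Anonymous (2026). Our lower bounds do not contradict their guarantees, which concern large harm or shared covariates. Haghifam et al. (2026) study the assessment of data sharing under two-party differential privacy. Kong & Valiant (2018) use polynomial approximation to estimate attainable accuracy from sublinearly many samples. Step 1 applies the risk estimate of Stein (1981), in the spirit of Trippe et al. (2023).

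**Distributed Optimization.** Arjevani & Shamir (2015) prove that $\Omega(L)$ rounds are needed to minimize a sum of quadratics, under a structural assumption on the algorithm. Without that assumption, they prove an $\Omega(d^2)$-bit bound for one round. Our designs twist their alternating chain by private rotations. Dereziński et al. (2026) prove lower bounds for linear systems in the matrix–vector model. These results concern finding a solution vector. Ours concern one bit and allow arbitrary messages.

**Sketching.** Estimators of the form (3) were developed for Schatten norms (Li et al., 2014; Braverman et al., 2018), and we claim no novelty for this device. Yang (2026) gives near-optimal bounds for sketching those norms.

**Products of Private Matrices.** Polynomial lower bounds for short products are due to Raz (1999), Klartag & Regev (2011), and Arunachalam et al. (2023). Bansal & Sinha (2021) and Sherstov et al. (2021) reach the exponent $1-1/k$ for $k$-fold products with a gap of $2^{-O(k)}$. In our embedding, such a gap would force $k=O(\log(1/\varepsilon))$ and lose the factor $\sqrt\kappa$. We need a gap independent of $k$, as well as superlinear bounds.

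Several of our steps have precedents. The rerandomization in Lemma 4 is that of Kilian (1988). Reducing a large gap to a low-order correlation follows the strategy of Raz & Tal (2019) and Girish et al. (2021). Lemma 8 is a continuous form of round elimination for pointer chasing (Nisan & Wigderson, 1993), and its use of orthogonal residuals resembles Marsden et al. (2022). The conditioning in Lemma 9 adapts an idea from the XOR lemma of Yu (2022). Assadi & N (2021) obtain a tradeoff of similar shape for graph streams.

## 6 Conclusion

Under covariate shift, the cost of deciding whether to pool is governed by $L=\sqrt\kappa\ln(1/\varepsilon)$. With far fewer than $L$ messages, the centers must exchange almost $d^2$ bits. With a constant multiple of $L$ messages, polynomially fewer than $d$ bits suffice. In the worst case, an assessment can save bits relative to joint training, but it cannot also save more than a constant factor in messages.

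## A Theoretical Appendix

### A.1 Hypotheses and Conventions

- **(A1) Conditioning.** $I\preceq A,B\preceq\kappa I$ for a known $\kappa\ge2$.
- **(A2) Polynomial range.** $\|\theta_N\|,\|\theta_M\|\le d^\nu$ for a fixed $\nu\ge1$. The protocols use this only to round real numbers.
- **(A3) Margin.** $0<\varepsilon\le2^{-10}$. In particular $L>9$.

Unless stated otherwise, limits are taken as $d\to\infty$ with $\kappa,\varepsilon,\nu$ fixed, uniformly over instances. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for matrices.

We use two standard facts about protocols. First, randomness independent of the inputs can be fixed without decreasing a given expectation. Second, the inputs that produce a given transcript of a deterministic protocol form a product set. Independent inputs therefore remain independent given the transcript.

### A.2 Analysis of the Sketched Assessment

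**Lemma 1** (observable form)**.** *With probability $1-o(1)$, $|\Delta-(H-2G)|\le5d^{-1/4}(1+H)$.*

*Proof.* Put $K=\Gamma(I+\Gamma)^{-1}$, $z=A^{1/2}(\hat\theta_N-\theta_N)$ and $v=A^{1/2}(\hat\theta_M-\theta_N)$. Then $0\preceq K\preceq I$, $\operatorname{tr}K=dG$, and $z$ is standard Gaussian and independent of $v$. The whitened pooling step is
$$u=A^{1/2}(\hat\theta_{N\cup M}-\hat\theta_N)=KA^{1/2}D=K(v-z).$$
We have $\|u\|^2=dH$ and $d\Delta=\|u\|^2+2\langle z,u\rangle$. Given $v$, the variable $\langle z,u\rangle+\operatorname{tr}K$ has mean zero and variance at most $\|Kv\|^2+2d$. By Chebyshev's inequality, with probability $1-o(1)$ its absolute value is at most $d^{1/4}(\|Kv\|^2+2d)^{1/2}$, and also $\|z\|^2\le2d$. On this event $\|Kv\|^2\le2\|u\|^2+2\|z\|^2\le2dH+4d$, which gives the claim. □

**Lemma 2** (sketched products)**.** *Fix $k$. Let $T_1,\dots,T_k$ have norm at most $\kappa$ and be held alternately by the centers, with $T_1$ and $T_k$ at the donor. Let $x=x_N+x_M$, with one summand at each center. The recipient can estimate $x^\top T_1\cdots T_kx$ within $o_P(1)\|x\|^2$ using either*

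*(a) $r$ messages and $O(d^{\,2-1/(t+2)})$ real numbers, where $t=\lceil k/r\rceil$; or*

*(b) $k+2$ messages and $O(d^{\,1-1/(k+2)})$ real numbers.*

*Proof.* Use (3) with $t$ segments and $s=\lceil d^{\,1-1/(t+2)}\rceil$. For fixed vectors $u,v$, direct computation gives $\mathbb EP_i=I$ and $\operatorname{Var}(u^\top P_iv)\le2\|u\|^2\|v\|^2/s$. Summing over coordinate vectors $u$ gives $\mathbb E\|P_iv\|^2\le(3d/s)\|v\|^2$. The error of (3) telescopes as
$$\sum_{i=0}^t\,(x^\top Q_1\cdots Q_i)\,(P_i-I)\,(Q_{i+1}P_{i+1}\cdots Q_tP_t\,x).$$
In decreasing order of $i$, these terms are martingale differences. The mean squared error is therefore at most
$$\frac{2(t+1)}s\Big(\frac{3d}s\Big)^t\kappa^{2k}\|x\|^4=O(d^{-1/(t+2)})\|x\|^4.$$

For (a), take segments of at most $r$ factors. The $r$ messages give $r+1$ alternating turns of local computation, ending at the recipient. These suffice to deliver every $Q_iS_i^\top$ to the recipient, by passing $d\times s$ matrices in parallel. The donor also sends $S_0x_M$ and $S_tx_M$.

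For (b), take $t=k$ and $Q_i=T_i$. The donor sends $S_0x_M$ and $S_kx_M$, and the recipient returns $S_kx$. For $i=k,\dots,1$, the holder of $T_i$ multiplies the current vector by $S_{i-1}T_iS_i^\top$ and sends it on. □

**Proposition 2** (upper bounds)**.** *Under A1–A3 and for large $d$, the sketched assessment resolves margin $\varepsilon$ with failure probability $o(1)$. It uses at most $d^{\,2-r/(12L)}$ bits when $r\le L$, and at most $d^{\,1-1/(10L)}$ bits when $r\ge9L$.*

*Proof.* Let $\eta=\varepsilon/100$ and $\ell=\lceil\frac12\sqrt{1+\kappa}\,\ln(2/\eta)\rceil\le2L$. The Chebyshev residual polynomial on $[1,1+\kappa]$ yields a polynomial $f$ of degree $\ell-1$ with
$$|1-(1+z)f(z)|\le2e^{-2\ell/\sqrt{1+\kappa}}\le\eta\qquad(0\le z\le\kappa).$$
The recipient draws a uniform unit vector $w$. Define
$$\tilde H=\|f(\Gamma)A^{-1/2}BD\|^2/d,\qquad\tilde G=1-w^\top f(\Gamma)w.$$
The spectrum of $\Gamma$ lies in $[1/\kappa,\kappa]$, so $|\tilde H-H|\le3\eta H$. The variance of $w^\top(I+\Gamma)^{-1}w$ is at most $2/d$, so $|\tilde G-G|\le\eta+o_P(1)$.

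Now $d\tilde H$ is a fixed linear combination of the forms $D^\top B(A^{-1}B)^{j+1}D$ with $j\le2\ell-2$. Similarly, $\tilde G$ is a fixed affine combination of the forms $x^\top B(A^{-1}B)^jx$ with $x=A^{-1/2}w$ and $j\le\ell-2$. Each product has at most $8L$ factors. Estimate all of them in parallel by Lemma 2.

We have $\|x\|\le1$. Also $\|D\|^2\le(1+\kappa)^2dH$, because $K\succeq I/(1+\kappa)$ and $A\succeq I$. The sketching error in $\hat\Delta$ is thus $o_P(1)(1+H)$. By Lemma 1, $1+H\le(1+o(1))(3+|\Delta|)$ with probability $1-o(1)$. Combining these bounds, with probability $1-o(1)$,
$$|\hat\Delta-\Delta|\le4\eta\,(3+|\Delta|)\le\tfrac\varepsilon8(1+|\Delta|).$$
On this event, Step 3 never commits to the wrong sign, and it commits whenever $|\Delta|>\varepsilon$.

By A2, the local fits have polynomially bounded norm with probability $1-o(1)$. The protocol composes a bounded number of linear maps of polynomially bounded norm. Keeping $O(\log d)$ bits per number therefore changes $\hat\Delta$ by $o(1)$, which the bound above absorbs. Finally, $t+2\le11L/r$ when $r\le L$, and $k+2\le9L$. □

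### A.3 Proof of Proposition 1

Condition on the recipient's data and on all randomness it sees. Then $A^{1/2}\theta_N$ is Gaussian with covariance $\sigma^2I_d$, and the estimator takes at most $2^b$ values. Its mutual information with $\theta_N$ is at most $b$ bits. The Gaussian distortion–rate function bounds the mean squared error below by $d\sigma^22^{-2b/d}$. □

### A.4 Encoding a Matrix Product in the Pooling Effect

A *chain* of length $k$ in dimension $p$ is a tuple $T_1,\dots,T_k\in O(p)$. The recipient holds the matrices of odd index and the donor those of even index. With $e$ the first coordinate vector, write
$$W=T_k\cdots T_1,\qquad\xi=e^\top We.$$
For odd $k$, a protocol *solves* $\mathrm{Gap}(k,p)$ if the recipient outputs $1$ with probability at least $2/3$ when $\xi\ge1/4$, and with probability at most $1/3$ when $\xi\le-1/4$.

Put $\omega=(\kappa-1)/2$ and define $\lambda>0$ by $\cosh\lambda=1+1/\omega$. Then $\lambda\le2/\sqrt{\kappa-1}$.

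**Lemma 3** (embedding)**.** *Let $J\ge4$ be even, with $\lambda J\le\ln(1/(32\varepsilon))$ and $Jp\le d/2$. Suppose $d\ge8\kappa^2$ and $d$ is large in terms of $\varepsilon$. Any protocol that resolves margin $\varepsilon$ yields a protocol for $\mathrm{Gap}(J-1,p)$ with the same messages and lengths.*

*Proof.* Split $w\in\mathbb R^d$ into layers $w_1,\dots,w_J\in\mathbb R^p$ and at least $d/2$ padding coordinates. Define
$$w^\top Aw=\|w\|^2+\omega\sum_{i\text{ odd}}\|w_{i+1}-T_iw_i\|^2,\qquad w^\top Bw=\|w\|^2+\omega\sum_{i\text{ even}}\|w_{i+1}-T_iw_i\|^2,$$
where $1\le i\le J-1$. Each sum runs over disjoint pairs of layers, so A1 holds.

Set $\theta_N=0$ and $\theta_M=h$, where $h_1=h_J=\rho e$ and all other coordinates of $h$ vanish. The scalar $\rho$ is chosen below and does not depend on the chain. Each center can then simulate its own data, with design $A^{1/2}$ or $B^{1/2}$.

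The donor's pairs avoid layers $1$ and $J$, so $Bh=h$. The pooled fit has mean $\mu=(A+B)^{-1}h$ and covariance $(A+B)^{-1}$. Hence
$$\mathbb E\Delta=\mu^\top A\mu/d-G.\tag{4}$$

Make the orthogonal change of variables $w_i=T_{i-1}\cdots T_1w_i'$. On the layers, $A$ and $B$ become $A_0\otimes I_p$ and $B_0\otimes I_p$, where $A_0$ and $B_0$ are the matrices for the scalar chain with every $T_i=1$. So $G$ does not depend on the chain, and the padding gives $G\ge1/4$. The end layers of $h$ become $\rho e$ and $\rho W^\top e$.

Let $\psi_i=\cosh(\lambda(i-\frac12))$ and $\varphi_i=\psi_{J+1-i}$. The matrix $A_0+B_0$ equals $2I$ plus $\omega$ times the path Laplacian. By the choice of $\lambda$, the vector $(A_0+B_0)\psi$ vanishes except in coordinate $J$. By symmetry,
$$\mu=\rho\rho_0\,(\varphi\otimes e+\psi\otimes W^\top e)$$
for a constant $\rho_0>0$ that does not depend on the chain.

For odd $i$, the identity $2\omega\sinh^2(\lambda/2)=1$ gives
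$$\psi_i^2+\psi_{i+1}^2+\omega(\psi_{i+1}-\psi_i)^2=(1+\cosh\lambda)\cosh(2\lambda i),$$
$$\varphi_i\psi_i+\varphi_{i+1}\psi_{i+1}+\omega(\varphi_{i+1}-\varphi_i)(\psi_{i+1}-\psi_i)=(1+\cosh\lambda)\cosh(\lambda(J-2i)).$$
Summing over $i=1,3,\dots,J-1$, we get
$$\varphi^\top A_0\varphi=\psi^\top A_0\psi=(1+\cosh\lambda)\frac{\sinh(2\lambda J)}{2\sinh2\lambda},\qquad\varphi^\top A_0\psi=(1+\cosh\lambda)\frac{\sinh(\lambda J)}{\sinh2\lambda}.$$
The second quantity is $1/\cosh(\lambda J)$ times the first. We can therefore choose $\rho$ so that $\mu^\top A\mu=dG\,(1+\xi/\cosh(\lambda J))$ for every chain. Equation (4) becomes
$$\mathbb E\Delta=\frac{G\,\xi}{\cosh(\lambda J)}.\tag{5}$$
Moreover $\|h\|\le2\kappa\|\mu\|\le2\kappa\sqrt{2d}\le d$, so A2 holds.

If $|\xi|\ge1/4$, then $|\mathbb E\Delta|\ge e^{-\lambda J}/16\ge2\varepsilon$. Each risk in (1) is $1/d$ times the squared norm of a Gaussian vector with covariance at most $I$ and mean of squared norm at most $2d$. Its variance is thus at most $10/d$. For large $d$, with probability at least $23/24$, the effect $\Delta$ has the sign of $\xi$ and $|\Delta|>\varepsilon$. Output $1$ exactly when the assessment declines. □

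### A.5 From a Constant Gap to a Correlation

A *Haar chain* has independent Haar-distributed matrices. For such a chain, $\mathbb E\xi=0$ and $\mathbb E\xi^2=1/p$.

**Lemma 4** (hidden offset)**.** *Suppose a protocol solves $\mathrm{Gap}(k,p+2)$. Then some deterministic protocol with the same messages and lengths has an output $o\in\{0,1\}$ satisfying $\mathbb E[o\,\xi]\ge1/(12p)$ on a Haar chain in dimension $p$.*

*Proof.* Before running the given protocol, replace each $T_i$ by $R_iT_iR_{i-1}^\top$. The $R_i$ are shared and independent. The matrices $R_0$ and $R_k$ are Haar in the stabilizer of $e$, and the others are Haar in $O(p+2)$. This preserves $\xi$.

This group acts transitively on the chains with a given $\xi$. Indeed, suppose $e^\top We=e^\top W'e$. Choose $R_k$ fixing $e$ with $R_kWe=W'e$. Then $R_0=W'^\top R_kW$ fixes $e$, and the recursion $R_i=T_i'R_{i-1}T_i^\top$ ends at $R_k$.

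The probability of output $1$ is therefore a function $F(\xi)$ of $\xi$ alone. It satisfies $F\ge2/3$ on $[1/4,1]$ and $F\le1/3$ on $[-1,-1/4]$.

Now take a chain in dimension $p$. Draw a shared $v$ uniformly from $[-\frac12,\frac12]$, and let $\cos\phi=4v/3$. Replace each $T_i$ by $T_i\oplus I_2$, and consider the unit vectors
$$\bar x=\big(\tfrac12e,\ \tfrac{\sqrt3}2,\ 0\big),\qquad\bar y=\big(\tfrac12e,\ \tfrac{\sqrt3}2\cos\phi,\ \tfrac{\sqrt3}2\sin\phi\big).$$
Then $\bar y^\top(W\oplus I_2)\bar x=\xi/4+v$. Absorb shared rotations taking $e$ to $\bar x$ and $\bar y$ to $e$ into the end matrices, and run the randomized protocol above.

Given the original chain, the output has mean $\Phi(\xi/4)$, where $\Phi(u)=\int_{-1/2}^{1/2}F(u+v)\,dv$. For $|u|\le1/4$,
$$u\,(\Phi(u)-\Phi(0))=u\int_0^u\big[F(\tfrac12+z)-F(-\tfrac12+z)\big]dz\ge u^2/3.$$
Since $\mathbb E\xi=0$, it follows that $\mathbb E[o\,\xi]\ge\mathbb E\xi^2/12$. Finally, fix the randomness. □

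### A.6 Any Number of Messages

**Lemma 5** (Haar moments)**.** *Let $T$ be Haar in $O(p)$.*

*(a) For every fixed matrix $Y\neq0$ and $u>0$, $\Pr[\langle Y,T\rangle\ge u]\le\exp(-pu^2/(6\|Y\|_F^2))$.*

*(b) Let $\alpha$ be a tensor product of $j$ independent factors, each distributed as $\sqrt p\,T$ or $\sqrt p\,Te$. For every event $\mathcal A$ of positive probability and every $q\ge2$,*
$$\|\mathbb E[\alpha\mid\mathcal A]\|\le\Pr[\mathcal A]^{-1/q}(3q)^{j/2}.$$

*Proof.* A standard Gaussian matrix has polar decomposition $Z=T\Sigma$, with $T$ Haar and independent of $\Sigma$. By symmetry, $\mathbb E\Sigma=c_p\sqrt p\,I$. We have $\mathbb E\operatorname{tr}\Sigma^2=p^2$ and $\mathbb E\operatorname{tr}\Sigma^4=p^2(2p+1)\le3p^3$, so Hölder's inequality gives $c_p\ge1/\sqrt3$. Thus $\sqrt p\,T=\mathbb E[Z\mid T]/c_p$.

Jensen's inequality gives $\mathbb Ee^{z\langle Y,T\rangle}\le e^{3z^2\|Y\|_F^2/(2p)}$, which implies (a). For a unit tensor $Y$, it also bounds the $L^q$ norm of $\langle Y,\alpha\rangle$ by $3^{j/2}$ times that of the same form in Gaussian factors. The latter is a degree-$j$ polynomial of unit $L^2$ norm, so its $L^q$ norm is at most $(q-1)^{j/2}$ by Gaussian hypercontractivity. Hölder's inequality and a supremum over $Y$ give (b). □

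**Lemma 6** (unrestricted interaction)**.** *For odd $k\ge3$, any $b$-bit protocol solving $\mathrm{Gap}(k,p+2)$ satisfies $b+2\ge\frac p3(24p)^{-2/k}$.*

*Proof.* Take the protocol of Lemma 4. Its transcript and output partition the inputs into at most $2^{b+1}$ product sets $\mathcal A\times\mathcal B$. Write $\xi=p^{-k/2}\langle\alpha,\beta\rangle$, where
$$\alpha=\sqrt p\,T_1e\otimes\sqrt p\,T_3\otimes\cdots\otimes\sqrt p\,T_k^\top e,\qquad\beta=\sqrt p\,T_2\otimes\cdots\otimes\sqrt p\,T_{k-1}.$$
Both tensors are indexed by the $k-1$ summation indices of the matrix product.

On a product set of probability $\pi$, the tensors are independent, so Lemma 5(b) gives $|\mathbb E[\xi\mid\mathcal A\times\mathcal B]|\le\pi^{-1/q}(3q/p)^{k/2}$. Take $q=b+2$. By concavity, $\sum\pi^{1-1/q}\le2^{(b+1)/q}\le2$. Hence $1/(12p)\le2(3q/p)^{k/2}$. □

### A.7 A Bounded Number of Messages

We first show that, on a chain of length $2r+1$, the centers cannot find any pair of vectors that the product nearly aligns. We then multiply this loss over consecutive blocks.

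On a Haar chain of odd length, call the holder of the two end matrices the *outer* party and the other the *inner* party. Either center may play either role. An *$(r,b,\eta,\gamma)$-finder* is a deterministic protocol with $r$ alternating messages and at most $b$ bits, whose last message comes from the outer party. The inner party then outputs vectors $x,y$ of norm at most one such that
$$\Pr[y^\top Wx\ge\eta]\ge\gamma.$$

**Lemma 7** (publishing an endpoint)**.** *Suppose an $(r,b,\eta,\gamma)$-finder exists with $r\ge1$ and $\eta,\gamma\in(0,1]$. Let $1\le s\le p$ be an integer with*
$$b\ln2+(s+1)\ln(4/\gamma)\le\eta^2ps/96.\tag{6}$$
*Then there is a finder with parameters*
$$\Big(r,\ \ b+\lceil p\log_2(17/\eta)\rceil,\ \ \eta/2,\ \ \tfrac\gamma2(\eta/17)^s\Big)$$
*that extends the last message, keeps $y$, and outputs an $x$ determined by the transcript. The same holds with $x$ and $y$ exchanged.*

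*Proof.* Let $U$ and $V$ be the inner and outer inputs. Fix a transcript $\pi$, and let $\nu_\pi$ be the conditional law of $U$. Given $\pi$, the outputs $x,y$ are functions of $U$. For a given $V$, call $U$ *new for a subspace $E$* if
$$y^\top W(U,V)\,P_{E^\perp}x>\eta/4,$$
where $P$ denotes orthogonal projection. Call $V$ *bad for $\pi$* if $\nu_\pi\{U\text{ is new for }E\}\ge\gamma/4$ for every $E$ of dimension less than $s$.

*Bad inputs are rare.* Draw $U_1,\dots,U_s$ independently from $\nu_\pi$, with outputs $(x_i,y_i)$. Draw $V$ independently from its Haar law. Let $\mathcal E$ be the event that each $U_i$ is new for $\operatorname{span}(x_1,\dots,x_{i-1})$. Given a bad $V$, this event has probability at least $(\gamma/4)^s$.

For an upper bound, condition on the $U_i$ and on all outer matrices except $T_1$. Let $x_i^\perp$ be the Gram–Schmidt residuals, and write $y_i^\top W(U_i,V)=w_i^\top T_1$. The matrix $Y=\sum_iw_i(x_i^\perp)^\top$ is now fixed. The residuals are orthogonal, so $\|Y\|_F^2\le s$. On $\mathcal E$ we have $\langle Y,T_1\rangle>s\eta/4$, so Lemma 5(a) gives $\Pr[\mathcal E]\le e^{-\eta^2ps/96}$.

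The inputs that are bad for $\pi$ thus have Haar measure at most $(4/\gamma)^se^{-\eta^2ps/96}$. Sum over the at most $2^b$ transcripts and apply (6). The actual outer input is bad for the actual transcript with probability at most $\gamma/4$.

*The outer party guesses $x$.* Knowing $\pi$ and $V$, the outer party chooses a subspace $E$ of dimension less than $s$ that minimizes the probability of being new. That probability is lower semicontinuous in $(V,E)$, so a measurable minimizer exists. Given $(\pi,V)$, the actual inner input has law $\nu_\pi$. Therefore
$$\Pr[y^\top WP_Ex\ge3\eta/4]\ge\gamma-\gamma/4-\gamma/4=\gamma/2.$$

The outer party picks a uniform point from an $(\eta/8)$-net of the unit ball of $E$, which has at most $(17/\eta)^s$ points. It rounds this point to a fixed $(\eta/8)$-net of the unit ball of $\mathbb R^p$ and appends the result $x'$ to its last message. Given both inputs, $\|x'-P_Ex\|\le\eta/4$ with probability at least $(\eta/17)^s$. The inner party outputs $(x',y)$. Fixing the randomness completes the proof. The argument for $y$ uses the last matrix in place of $T_1$. □

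**Lemma 8** (one block)**.** *Fix $r$ and $0<\zeta\le1/2$. For large $p$, there is no $(r,\,2p^{2-\zeta},\,p^{-\zeta/5},\,p^{-3})$-finder on a chain of length $2r+1$.*

*Proof.* Apply Lemma 7 to $x$ and then to $y$. Both outputs are now determined by the transcript, so the outer party can compute them without sending the last message. It outputs $T_1x$ and $T_{2r+1}^\top y$ for the chain with both end matrices removed. After fixing those two matrices, we have a finder with $r-1$ messages on a chain of length $2r-1$, with the roles exchanged.

Repeat this $r$ times, always with $s=\lceil p^{1-\zeta/2}\rceil$. Throughout the $2r$ applications of Lemma 7,
$$b=O(p^{2-\zeta}),\qquad\eta\ge4^{-r}p^{-\zeta/5},\qquad\ln(1/\gamma)=O(p^{1-\zeta/2}\ln p).$$
The left side of (6) is $O(p^{2-\zeta}\ln p)$ and the right side is $\Omega(p^{2-0.9\zeta})$. So every application is valid for large $p$.

At the end there is one matrix and no communication, so $x$ and $y$ are fixed vectors. Lemma 5(a) gives $\ln(1/\gamma)\ge\eta^2p/6=\Omega(p^{1-0.4\zeta})$, a contradiction. □

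**Lemma 9** (many blocks)**.** *Fix $r$ and an odd $k$ such that $t=\lfloor(k-1)/(2r+4)\rfloor\ge12$. For large $p$, every $r$-message protocol solving $\mathrm{Gap}(k,p+2)$ uses more than $p^{2-6/t}$ bits.*

*Proof.* Put $\zeta=6/t$, $\eta=p^{-\zeta/5}$ and $\gamma=p^{-3}$. Consider deterministic $r$-message protocols with at most $p^{2-\zeta}$ bits on a Haar chain of length $j$, after which the recipient outputs $x,y$ of norm at most one. Let $a(j)$ be the supremum of $\mathbb E[y^\top Wx]$. Equivalently,
$$a(j)=\sup\ \mathbb E\big\|\mathbb E[W\mid\Pi,U]\big\|,$$
where $\Pi$ is the transcript and $U$ is the recipient's input. Clearly $a(j)\le1$. Fixing $T_j$ and absorbing it into $y$ shows that $a(j)\le a(j-1)$.

We claim that, for odd $j\ge2r+5$,
$$a(j)\le4\eta\,a(j-2r-4)+2\gamma/\eta.\tag{7}$$

*Making the vectors public.* Take any such protocol, and fix a $(1/4)$-net of the unit sphere with at most $9^p$ points. Let the recipient send, as message $r+1$, a pair $(x,y)$ of net points maximizing $y^\top\mathbb E[W\mid\Pi,U]x$. This costs at most $7p$ bits and attains at least half the operator norm. Call the extended transcript $\Pi'$.

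*Splitting the product.* Write $W=W_2W_1$, where $W_2$ is the product of the last $2r+3$ matrices. Both end matrices of $W_2$ belong to the recipient. Let $U_i$ and $V_i$ be the recipient's and donor's matrices in $W_i$, and let $\mathcal F=\sigma(\Pi',U_1,V_2)$.

Given $\Pi'$, the two centers' inputs are independent. Given $\mathcal F$, the matrix $W_1$ depends only on $V_1$, and $W_2$ depends only on $U_2$. Writing $\bar W_i=\mathbb E[W_i\mid\mathcal F]$, we obtain
$$\mathbb E[y^\top Wx]=\mathbb E[y^\top\bar W_2\bar W_1x]\le2\eta\,\mathbb E\|\bar W_1\|+\Pr\big[\|\bar W_2\|>2\eta\big].\tag{8}$$
The same independence gives
$$\bar W_1=\mathbb E[W_1\mid\Pi,U_1,U_2,V_2],\qquad\bar W_2=\mathbb E[W_2\mid\Pi',U_1,V_1,V_2].$$
In the first identity the extra message is dropped, since it is a function of $(\Pi,U_1,U_2)$.

*The first factor.* With $(U_2,V_2)$ fixed, $\Pi$ is the transcript of an $r$-message protocol on the chain of $W_1$. Hence $\mathbb E\|\bar W_1\|\le a(j-2r-3)\le a(j-2r-4)$.

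*The second factor.* With $(U_1,V_1)$ fixed, $\Pi'$ is the transcript of a protocol with $r+1$ messages and at most $2p^{2-\zeta}$ bits on a chain of length $2(r+1)+1$. The recipient is the outer party and speaks last. The donor can compute $\bar W_2$ and output its top singular vectors $x',y'$. When $\|\bar W_2\|>2\eta$, the event $y'^\top W_2x'\ge\eta$ has conditional probability at least $\eta$, because $y'^\top W_2x'\le1$. Lemma 8 therefore gives $\Pr[\|\bar W_2\|>2\eta]\le\gamma/\eta$.

Substituting both bounds into (8), and restoring the factor two from the net, proves (7). Iterating $t$ times gives
$$a(k)\le(4\eta)^t+4\gamma/\eta=O(p^{-6/5}).$$
But a protocol for $\mathrm{Gap}(k,p+2)$ with at most $p^{2-\zeta}$ bits would give $a(k)\ge1/(12p)$, by Lemma 4 with $x=e$ and $y=o\,e$. This is impossible for large $p$. □

### A.8 Formal Statements and Proofs of Theorems 1 and 2

**Theorem 1** (few messages, formal statement)**.** *Under A1–A3, fix $\kappa$, $\varepsilon$ and an integer $1\le r\le L/1000$. For all sufficiently large $d$,*
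$$d^{\,2-250r/L}\le\mathrm{Comm}_r(d,\kappa,\varepsilon)\le d^{\,2-r/(12L)}.$$

**Theorem 2** (many messages, formal statement)**.** *Under A1–A3, fix $\kappa$ and $\varepsilon$ with $L\ge1000$. For all sufficiently large $d$ and every $r\ge9L$, which may depend on $d$,*
$$d^{\,1-13/L}\le\mathrm{Comm}_r(d,\kappa,\varepsilon)\le d^{\,1-1/(10L)}.$$

*Proof.* The upper bounds are Proposition 2.

For the lower bounds, note that both hypotheses imply $L\ge1000$. Let $J$ be the largest even integer with $\lambda J\le\ln(1/(32\varepsilon))$, and put $k=J-1$. By A1 and A3, $\lambda\le2\sqrt{2/\kappa}$ and $\ln(1/(32\varepsilon))\ge\frac12\ln(1/\varepsilon)$. Hence
$$k-1\ge\frac L{4\sqrt2}-4\ge\frac L6.$$
Set $p=\lfloor d/(2J)\rfloor-2=\Theta(d)$. By Lemma 3, every assessment solves $\mathrm{Gap}(k,p+2)$.

Lemma 6 gives a lower bound of $\Omega(d^{\,1-12/L})$ bits, which proves Theorem 2. If $r\le L/1000$, the integer $t$ of Lemma 9 satisfies $t\ge L/(36r)-1\ge L/(40r)\ge12$. That lemma gives a lower bound of $\Omega(d^{\,2-240r/L})$ bits, which proves Theorem 1. □

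**Remark 1** (poor conditioning)**.** Lemmas 3 and 6 allow $\kappa$ to grow with $d$. For fixed $\varepsilon$ and $\kappa=\ln^2d$, we have $J=\Theta(\log d)$ and $(24p)^{-2/k}=\Omega(1)$. Every assessment then needs $\Omega(d/\log d)$ bits. Increasing $\kappa$ only enlarges the class of instances.

### A.9 Logistic Regression

**Corollary 1** (formal statement)**.** *Take $\kappa,\varepsilon,r,d$ as in Theorem 1 or 2. Suppose each center holds $n$ independent examples from a correctly specified logistic model, with $\|X\|\le2\sqrt{\kappa d}$ and $4I\preceq\mathbb EXX^\top\preceq4\kappa I$. Let $\Delta_{\rm true}$ be the change in the recipient's population log loss when its maximum likelihood fit is replaced by the pooled one. A fit that does not exist uniquely is set to zero. For all $n\ge n_0(d,\kappa,\varepsilon)$, every $r$-message protocol that resolves $\Delta_{\rm true}$ at margin $\varepsilon d/(2n)$ on all such instances obeys the lower bound of that theorem.*

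*Proof.* Take $A$, $B$ and $h$ from Lemma 3. The recipient draws features $2\sqrt d\,A^{1/2}e_i$, with $i$ uniform in $\{1,\dots,d\}$, and uses logistic parameter $0$. The donor draws features $2\sqrt d\,B^{1/2}e_i$ and uses parameter $h/\sqrt n$. The Fisher matrices at zero are $A$ and $B$.

Let $n\to\infty$ with $d$ fixed, along any convergent sequence of chains. The features are bounded, so the scores $n^{-1/2}\sum(y-\frac12)x$ of the two centers converge in law to independent limits $Z_N\sim\mathcal N(0,A)$ and $Z_M\sim\mathcal N(Bh,B)$.

In the parameter $\vartheta=\sqrt n\,\theta$, the centered negative log likelihoods are convex. They converge to $\frac12\vartheta^\top A\vartheta-\vartheta^\top Z_N$ and $\frac12\vartheta^\top B\vartheta-\vartheta^\top Z_M$. Minimizers of convex processes with a strictly convex quadratic limit converge to the minimizer of that limit (Hjort & Pollard, 1993). So, jointly,
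$$\sqrt n\,\hat\theta_N\Rightarrow A^{-1}Z_N,\qquad\sqrt n\,\hat\theta_{N\cup M}\Rightarrow(A+B)^{-1}(Z_N+Z_M).$$
The recipient's excess log loss is $\frac12\theta^\top A\theta+O(\|\theta\|^3)$. Thus $(2n/d)\Delta_{\rm true}\Rightarrow\Delta$.

The chains with $|\xi|\ge1/4$ form a compact set. On it, the proof of Lemma 3 gives $\Pr[\operatorname{sign}(\xi)\Delta>\varepsilon]\ge23/24$. By the portmanteau theorem and a subsequence argument, $\operatorname{sign}(\xi)\Delta_{\rm true}>\varepsilon d/(2n)$ with probability at least $11/12$, uniformly over this set, for all large $n$. The assessment therefore solves the gap problem with probability at least $3/4-1/12=2/3$, and Appendix A.8 applies. □

## B Limitations

**Constants.** The constants in the exponents are not matched, and we have not optimized them. For $r$ between $L/1000$ and $9L$, the cost is only bracketed. The results concern worst-case designs in large dimension, and they do not say how a one-gradient score performs on a particular dataset.

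**Scope of the Protocol.** The upper bounds are proved for least squares with known noise variance, with risk measured on the recipient's design, and with a known bound on conditioning. They assume that the donor reports honestly. Proposition 1 limits the predictive value that is disclosed, but it is not a privacy guarantee for individual records.
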